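\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}[1]{\mathbb I\{#1\}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}

\title{Settling it with a duel: A short proof of the classification\\ for adversarial partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

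\begin{document}
\maketitle

\begin{abstract}
The minimax regret of a finite adversarial partial monitoring game is zero or grows like $n^{1/2}$, $n^{2/3}$ or $n$.
We give a short, self-contained proof of this classification, which was completed by \citet{LS19a}.
The main observation is that in a locally observable game any two Pareto optimal actions can be compared by playing a fixed
distribution whose loss is at most the average of theirs. This turns the game into a dueling bandit problem,
with no special treatment of degenerate or duplicate actions.
One algorithm then gives both upper bounds, in expectation and with high probability, and one inequality gives the three lower bounds.
\end{abstract}

\section{Introduction}

In partial monitoring a learner repeatedly chooses an action and an adversary chooses an outcome. The pair determines a loss, which stays hidden,
and a feedback symbol, which the learner sees. Bandits and prediction with full information are special cases.
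In general the informative actions need not be the cheap ones, and the achievable regret depends on what information costs.

The model is due to \citet{Rus99}. \citet{PS01} determined when sublinear regret is possible, and \citet{CLS06} showed that the regret is then $O(n^{2/3})$.
The work of \citet{FR12}, \citet{ABPS13} and \citet{BFPRS14} identified local observability as the condition for $\sqrt n$ regret in nondegenerate games,
and \citet{LS19a} extended the classification to every finite game.

The difficult part is the upper bound for locally observable games, for which we know of three approaches.
\citet{LS19a} run a learner in each neighborhood, combine the learners through a stationary distribution and then move mass to the degenerate actions.
\citet{LS19b} pass to the Bayesian regret by a minimax theorem for the $n$-round game. They bound an information ratio using a `water transfer' operator,
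which pushes the posterior along a tree of neighbors.
\citet{LS20a} run exponential weights and solve a convex program in each round for the sampling distribution and the estimator.
The value of the program is bounded using minimax duality and water transfer (see also \citealp[Chapter 37]{LS20b}).
For linear games, \citet{DEC25} fix the form of the estimator and simplify the exploration distribution, but keep the program and its minimax analysis.
All of these arguments must adapt the exploration to an arbitrary distribution over the actions, whose entries may have very different sizes.
We show that it is enough to handle two actions with equal weights, and to do so before the game begins.

\paragraph{Contributions}
The rates in this paper are known. Our contribution is the proof.
\begin{itemize}
\item We show that a game is locally observable exactly when each pair of Pareto optimal actions has a \emph{free duel}: a distribution that reveals
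their loss difference in expectation and costs no more than tossing a coin between them (Lemma~\ref{lem:duel} and Remark~\ref{rem:converse}).
\citet{GU15} observed that utility-based dueling bandits are locally observable. The reduction in the other direction is, to our knowledge, new.
\item We obtain both upper bounds from an algorithm that samples two actions, looks up their duel in a table and changes one weight.
It needs no stationary distribution, posterior, transfer of mass or per-round optimization.
A single supermartingale gives the bound in expectation and the high-probability bound of \citet[Theorem 2]{LS19a}.
\item We derive the three lower bounds from one inequality, so that no result about partial monitoring is assumed.
The outside tools are the minimax theorem for matrix games, the Hoeffding--Azuma inequality and basic properties of relative entropy.
\end{itemize}

\paragraph{Problem setup}
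Write $[K]=\{1,\dots,K\}$. A game $G=(\cL,\Phi)$ consists of a loss matrix $\cL\in[0,1]^{K\times E}$ and a feedback matrix $\Phi\in[F]^{K\times E}$, both known to the learner.
The adversary fixes outcomes $i_1,\dots,i_n\in[E]$ in secret. In round $t$ the learner picks $A_t\in[K]$ and sees only $\Phi_t=\Phi_{A_ti_t}$.
A policy $\pi$ specifies the law of $A_t$ given the earlier actions and feedback. With $y_{ta}=\cL_{ai_t}$, the regret and minimax regret are
\[
R_n=\max_{a\in[K]}\sum_{t=1}^n (y_{tA_t}-y_{ta})\,,\qquad R_n^*(G)=\inf_\pi\max_{i_1,\dots,i_n}\E[R_n]\,.
\]
We take $K,E\ge2$, since otherwise there is nothing to learn. Inequalities between vectors are coordinatewise.

\paragraph{Cell decomposition}
Let $\ell_a\in[0,1]^E$ be row $a$ of $\cL$ and let $\cP\subset\R^E$ be the probability simplex.
Action $a$ is \emph{optimal} at $u\in\cP$ if it minimizes $\ip{\ell_a,u}$, and its \emph{cell} $C_a$ is the polytope of all such $u$.
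Dimension always refers to the affine hull. An action is \emph{Pareto optimal} if its cell has dimension $E-1$, and \emph{degenerate} if its cell is nonempty and of lower dimension.
Actions with equal loss vectors are \emph{duplicates}.
Pareto optimal actions $a,b$ are \emph{neighbors} if $\dim(C_a\cap C_b)=E-2$, in which case we put $\cN_{ab}=\{c\in[K]: C_a\cap C_b\subseteq C_c\}$.

\paragraph{Observability}
For $S\subseteq[K]$ let $\cO(S)\subseteq\R^E$ be the span of the vectors $s_{cf}=(\one{\Phi_{ci}=f})_{i\in[E]}$ with $c\in S$ and $f\in[F]$.
Thus $\ell_a-\ell_b\in\cO(S)$ means that some function $v:S\times[F]\to\R$ satisfies
\begin{equation}\label{eq:v}
\sum_{c\in S}v(c,\Phi_{ci})=\ell_{ai}-\ell_{bi}\qquad\text{for all } i\in[E]\,.
\end{equation}
The game is \emph{globally observable} if $\ell_a-\ell_b\in\cO([K])$ for all neighbors $a,b$, and \emph{locally observable} if $\ell_a-\ell_b\in\cO(\cN_{ab})$ for all neighbors $a,b$.

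\paragraph{Duels}
A \emph{duel} for $(a,b)$ is a distribution $p$ on $[K]$ and a function $g:[K]\times[F]\to\R$ such that
\begin{equation}\label{eq:duel}
\sum_{c=1}^K p_c\,g(c,\Phi_{ci})=\ell_{ai}-\ell_{bi}\qquad\text{for all } i\in[E]\,.
\end{equation}
The duel is \emph{free} if also
\begin{equation}\label{eq:free}
\sum_{c=1}^K p_c\,\ell_c\le\frac{\ell_a+\ell_b}{2}\,.
\end{equation}
The two actions need not be neighbors, and $p$ need not put mass on either of them.

\paragraph{Example}
In the spam game of \citet{LS19a} the losses are $\ell_1=(0,1)$, $\ell_2=(1,0)$ and $\ell_3=(\theta,\theta)$.
Action $3$ reveals the outcome and the other two reveal nothing.
Playing action $3$ gives a duel for $(1,2)$, which is free exactly when $\theta\le1/2$.
At $\theta=1/2$ the third action becomes degenerate, but the duel does not change.

\section{Classification theorem}

We prove Theorem~1 of \citet{LS19a} in the sharper form of \citet{LS19b}, which has no logarithmic factor in the second case.

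\begin{theorem}\label{thm:class}
For every finite partial monitoring game $G$,
\[
R_n^*(G)=\begin{cases}
0 & \text{if no two actions are neighbors;}\\
\Theta(\sqrt n) & \text{if there are neighbors and $G$ is locally observable;}\\
\Theta(n^{2/3}) & \text{if $G$ is globally but not locally observable;}\\
\Omega(n) & \text{if $G$ is not globally observable.}
\end{cases}
\]
The implied constants depend only on $G$.
\end{theorem}

Section~\ref{sec:alg} proves the first case and both upper bounds. The lower bounds are in Appendix~\ref{app:lower}.

\section{Algorithm for observable games}\label{sec:alg}

\paragraph{Preprocessing}
Let $\cA$ contain one representative from each class of duplicate Pareto optimal actions.
Call $u\in\cP$ \emph{generic} if $\ip{\ell_a,u}\ne\ip{\ell_b,u}$ whenever $\ell_a\ne\ell_b$.
Since $\cP$ spans $\R^E$, the other points lie in finitely many sets of dimension at most $E-2$, and so generic points are dense.
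An action that is optimal at a generic $u$ stays optimal near $u$ and is therefore Pareto optimal.
Hence exactly one action $a_u^*\in\cA$ is optimal at $u$.
The cells of $\cA$ are closed and cover a dense set, so they cover $\cP$.
In particular, $\cA$ always contains an action that is best in hindsight.

\paragraph{Constructing the duels}
Let $S_a(u)=\{c\in[K]:\ip{\ell_c,u}\le\ip{\ell_a,u}\}$ be the set of actions that are no worse than $a$ at $u$.
The first lemma says that one can walk from $a$ to the optimal action inside this set.
It is a version of a familiar argument \citep{BFPRS14,LS19a,LS19b}, and related descriptions of local observability
appear in the linear setting \citep{KLK20,DEC25}.

\begin{lemma}\label{lem:path}
Let $a\in\cA$ and let $u$ be generic. There are distinct actions $a=a_0,a_1,\dots,a_m=a_u^*$ in $\cA$, with $m\ge0$, such that
for each $j\in[m]$ the actions $a_{j-1},a_j$ are neighbors and $\cN_{a_{j-1}a_j}\subseteq S_a(u)$.
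\end{lemma}

\begin{proof}
Consider the nonempty sets $D=C_c\cap C_d$ where $c,d\in\cA$ are distinct and not neighbors.
Each has dimension at most $E-3$ and does not contain $u$. The affine hull of $D\cup\{u\}$ has dimension at most $E-2$, while $C_a$ has dimension $E-1$.
We can therefore choose a generic $x\in C_a$ outside all these hulls.
The segment $[x,u]$ misses every $D$, since otherwise $x$ would lie on a line through $u$ and a point of $D$.

The cells of $\cA$ cover the segment by finitely many closed intervals. As the segment is connected, there are distinct
$a=a_0,\dots,a_m=a_u^*$ in $\cA$ such that each $C_{a_{j-1}}\cap C_{a_j}$ contains a point $z=(1-s)x+su$ of the segment.
This intersection is not one of the sets $D$, so $a_{j-1}$ and $a_j$ are neighbors. Also $s>0$, because $x$ is generic.
Any $c\in\cN_{a_{j-1}a_j}$ is optimal at $z$, and $a$ is optimal at $x$, so
\[
0\ge\ip{\ell_c-\ell_a,z}=(1-s)\ip{\ell_c-\ell_a,x}+s\ip{\ell_c-\ell_a,u}\ge s\ip{\ell_c-\ell_a,u}\,.\qedhere
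\]
\end{proof}

The next lemma is the main step. We borrow from \citet{LS20a} the idea of letting the adversary reveal its outcome distribution first.
Here this requires only a matrix game.

\begin{lemma}\label{lem:duel}
Let $a,b\in\cA$. If $G$ is globally observable, then $(a,b)$ has a duel. If $G$ is locally observable, then $(a,b)$ has a free duel.
\end{lemma}

\begin{proof}
Call a distribution $p$ \emph{informative} if $\ell_a-\ell_b\in\cO(\supp p)$.
Such a $p$ gives a duel: take $v$ from \eqref{eq:v} and let $g(c,f)=v(c,f)/p_c$ on the support of $p$ and zero elsewhere.
For generic $u$, the paths of Lemma~\ref{lem:path} from $a$ and from $b$ both end at $a_u^*$.
Telescoping along them writes $\ell_a-\ell_b$ as a sum of loss differences of neighbors.
If $G$ is globally observable, this shows that the uniform distribution on $[K]$ is informative.

If $G$ is locally observable, the same sum shows that $\ell_a-\ell_b\in\cO(S_a(u)\cup S_b(u))$.
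Let $p^u$ be the average of the uniform distributions on $S_a(u)$ and $S_b(u)$. Then $p^u$ is informative, and by the definition of these sets,
\[
h(p^u,u)\le0\,,\qquad\text{where}\quad h(p,u)=\Big\langle\sum_{c=1}^K p_c\ell_c-\frac{\ell_a+\ell_b}{2},\,u\Big\rangle\,.
\]
The set $\cM=\{p^u: u\text{ generic}\}$ is finite, as $p^u$ is determined by two subsets of $[K]$.
So $u\mapsto\min_{p\in\cM}h(p,u)$ is continuous, and being nonpositive on a dense set it is nonpositive on $\cP$.
Since $h$ is affine in each argument, von Neumann's minimax theorem gives
\[
\min_{p\in\conv(\cM)}\ \max_{u\in\cP}h(p,u)=\max_{u\in\cP}\ \min_{p\in\cM}h(p,u)\le0\,.
\]
A minimizer $p$ on the left satisfies \eqref{eq:free}. It is informative because its support contains that of some $p^u$.
\end{proof}

\begin{remark}\label{rem:converse}
The converse also holds. Suppose neighbors $a,b$ have a free duel. At any $u\in C_a\cap C_b$, inequality \eqref{eq:free} forces every action in the support of $p$ to be optimal.
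Hence $\supp p\subseteq\cN_{ab}$, and \eqref{eq:duel} gives $\ell_a-\ell_b\in\cO(\cN_{ab})$.
\end{remark}

\paragraph{Description}
Fix a duel $(p^{ab},g^{ab})$ for each ordered pair $a,b\in\cA$, including $a=b$, and let $V>0$ be an upper bound on every $|g^{ab}(c,f)|$.
These depend only on the game. Algorithm~\ref{alg} keeps a distribution $Q_t$ on $\cA$, draws two actions from it and charges the result of their duel to the first.
Duels take place with probability $\gamma$, and when they are free we take $\gamma=1$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State \textbf{Input} $\eta>0$ and $\gamma\in(0,1]$. Let $Q_1$ be uniform on $\cA$
\For{$t=1,\dots,n$}
\State Sample $B_t$ and $B_t'$ independently from $Q_t$
\State With probability $\gamma$, play $A_t\sim p^{B_tB_t'}$ and set $X_t=\dfrac12+\dfrac{g^{B_tB_t'}(A_t,\Phi_t)}{2V}$
\State Otherwise play $A_t=B_t$ and set $X_t=0$
\State Obtain $Q_{t+1}$ by multiplying coordinate $B_t$ of $Q_t$ by $1-\dfrac{\eta X_t}{Q_{tB_t}+\eta}$ and normalizing
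\EndFor
\end{algorithmic}
\caption{\textsc{Duel}}\label{alg}
\end{algorithm}

Since $X_t\in[0,1]$, all weights stay positive.
Passing the results of duels to a bandit learner is an idea of \citet{AKJ14}, and drawing both contestants from one distribution follows \textsc{Rex3} \citep{GUC15}.
The update combines the Prod rule \citep{CMS07} with implicit exploration \citep{KNVM14,Neu15}.

\begin{remark}
The algorithm remembers private random choices, but it still defines a policy. Imagine its randomness drawn in advance as a seed.
The set of seeds consistent with a history of actions and feedback does not depend on the outcomes, and so neither does the conditional law of $A_t$ given that history.
These conditional laws form a policy with the same distribution of actions.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $\gamma,\delta\in(0,1]$ and run Algorithm~\ref{alg} with $\eta=\sqrt{\log(K^2/\delta)/(\gamma nK)}$.
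Let $\kappa=0$ if all the duels are free and $\kappa=\gamma$ otherwise, and let $\rho=4V\sqrt{nK\log(K^2/\delta)/\gamma}$. Then
\[
\E[R_n]\le\kappa n+\rho\qquad\text{and}\qquad \bbP\Big(R_n>\kappa n+\rho+\sqrt{n\log(1/\delta)/2}\Big)\le2\delta\,.
\]
\end{theorem}

\begin{proof}
Let $\E_{t}$ denote expectation given everything sampled in the first $t$ rounds.
Put $\bar y_t=\sum_{b\in\cA}Q_{tb}y_{tb}$ and $r_{ta}=\bar y_t-y_{ta}$. Because $\cA$ contains a best action in hindsight,
\begin{equation}\label{eq:split}
R_n=\sum_{t=1}^n(y_{tA_t}-\bar y_t)+\tilde R_n\,,\qquad\text{where}\quad\tilde R_n=\max_{a\in\cA}\sum_{t=1}^n r_{ta}\,.
\end{equation}

\paragraph{Step 1: Using the duels}
Both $y_{tB_t}$ and $y_{tB_t'}$ have conditional mean $\bar y_t$. The expected loss of a free duel is at most their average by \eqref{eq:free}, and that of any duel is at most $1$. Hence
\begin{equation}\label{eq:cost}
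\E_{t-1}[y_{tA_t}]\le\bar y_t+\kappa\,.
\end{equation}
Averaging \eqref{eq:duel} over $B_t'$ shows that for $a\in\cA$,
\[
\mu_{ta}:=\E_{t-1}[X_t\mid B_t=a]=\gamma\Big(\frac12-\frac{r_{ta}}{2V}\Big)\,,\qquad\text{and so}\quad\E_{t-1}[X_t]=\frac\gamma2\,.
\]
Moreover $\mu_{ta}\le\gamma$, since $X_t\le1$ and $X_t=0$ when there is no duel.

\paragraph{Step 2: A supermartingale}
Fix $a\in\cA$ and abbreviate $q=Q_{tB_t}$. By the update rule,
\begin{align*}
\frac{Q_{ta}}{Q_{t+1,a}}
&=\Big(1-\frac{\eta X_t\,q}{q+\eta}\Big)\Big(1+\frac{\eta X_t\one{B_t=a}}{q+\eta-\eta X_t}\Big)
\le1-\eta X_t+\frac{\eta^2X_t}{q}+\frac{\eta X_t\one{B_t=a}}{q}\,.
\end{align*}
The inequality drops the nonpositive cross term and uses $q/(q+\eta)\ge1-\eta/q$ and $X_t\le1$. With $\lambda=\gamma\eta/(2V)$, taking expectations gives
\[
\E_{t-1}\Big[\frac{Q_{ta}}{Q_{t+1,a}}\Big]
\le1-\frac{\gamma\eta}{2}+\eta^2\sum_{b\in\cA}\mu_{tb}+\eta\mu_{ta}
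\le1-\lambda r_{ta}+\gamma\eta^2K\le\exp(-\lambda r_{ta}+\gamma\eta^2K)\,.
\]
As $Q_{ta}$ and $r_{ta}$ are determined before round $t$, the process $\exp(\lambda\sum_{s\le t}r_{sa}-t\gamma\eta^2K)/Q_{t+1,a}$ is a supermartingale
with initial value $|\cA|\le K$. Using $Q_{n+1,a}\le1$ and summing over $a\in\cA$,
\[
\E[\exp(\lambda\tilde R_n)]\le K^2\exp(n\gamma\eta^2K)=\delta\exp(\lambda\rho)\,,
\]
where the equality holds because $n\gamma\eta^2K=\log(K^2/\delta)=\lambda\rho/2$.

\paragraph{Step 3: Combining the bounds}
Jensen's inequality gives $\E[\tilde R_n]\le\rho$, which with \eqref{eq:split} and \eqref{eq:cost} proves the first claim.
Markov's inequality gives $\bbP(\tilde R_n>\rho)\le\delta$. Since $y_{tA_t}\in[0,1]$, the Hoeffding--Azuma inequality says that
$\sum_t(y_{tA_t}-\E_{t-1}[y_{tA_t}])$ exceeds $\sqrt{n\log(1/\delta)/2}$ with probability at most $\delta$. A union bound proves the second claim.
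\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If there are no neighbors, then every path in Lemma~\ref{lem:path} has $m=0$. So $\cA$ has a single action, its cell is $\cP$, and playing it gives zero regret.
No policy has negative regret against a constant outcome sequence, so $R_n^*(G)=0$.

For the upper bounds, use the duels of Lemma~\ref{lem:duel} in Theorem~\ref{thm:upper} with $\delta=1$.
In a locally observable game they are free, and $\gamma=1$ gives $R_n^*(G)\le4V\sqrt{2nK\log K}$.
In a globally observable game, $\gamma=n^{-1/3}$ gives $R_n^*(G)\le(1+4V\sqrt{2K\log K})\,n^{2/3}$.
The lower bounds are the three parts of Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
For locally observable games, Theorem~\ref{thm:upper} with $\gamma=1$ and $\delta/2$ in place of $\delta$ gives $R_n\le C_G\sqrt{n\log(e/\delta)}$ with probability at least $1-\delta$,
where $C_G$ depends only on $G$. This is the guarantee in Theorem~2 of \citet{LS19a}.
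Our proof also applies when $i_t$ depends on the earlier rounds.
\end{remark}

\begin{remark}\label{rem:V}
The constant $V$ can be made explicit, although Theorem~\ref{thm:class} does not need this.
Take a locally observable game without degenerate or duplicate actions, so that $\cN_{cd}=\{c,d\}$ for all neighbors $c,d$.
Suppose each such pair has a solution of \eqref{eq:v} on $\{c,d\}$ that is bounded by $W$ in absolute value.
An action meets at most two edges of each path in Lemma~\ref{lem:duel}, so the telescoped function $v$ is bounded by $4W$.
The nonzero entries of $p^u$ are at least $1/(2K)$, and hence $|v(c,f)|\le8KWp^u_c$. Mixing the pairs $(p^u,v)$ preserves this inequality, so we may take $V=8KW$.
\citet{LS19a} show that $W=F+1$ is possible. The regret is then $O(FK^{3/2}\sqrt{n\log K})$, which is the bound of \citet{LS20a} up to a universal factor.
\end{remark}

\section{Summary and open problems}

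Local observability says that any two Pareto optimal actions can be compared at no extra cost, and global observability says that they can be compared at a bounded cost.
Once the comparisons are tabulated, the learner has no further use for the geometry of the game.
The simplicity has a price. Algorithm~\ref{alg} learns about one pair per round, so its bound is polynomial in $K$ even under full information,
where exploration by optimization achieves $O(\sqrt{n\log K})$.
It would be interesting to know whether comparisons among more than two actions can recover such bounds,
or the separate result of \citet{LS19a} for point-locally observable games, which we have not considered.

\appendix

\section{Lower bounds}\label{app:lower}

We use the standard construction, which perturbs a point on the boundary between two cells in a direction that certain actions cannot detect
\citep{ABPS13,BFPRS14,LS19a}. The three cases differ only in the set of those actions.

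\begin{theorem}\label{thm:lower}
Let $a,b$ be neighbors. Then
\begin{enumerate}
\item[(a)] $R_n^*(G)=\Omega(\sqrt n)$;
\item[(b)] $R_n^*(G)=\Omega(n^{2/3})$ if $\ell_a-\ell_b\notin\cO(\cN_{ab})$;
\item[(c)] $R_n^*(G)=\Omega(n)$ if $\ell_a-\ell_b\notin\cO([K])$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be $\emptyset$, $\cN_{ab}$ and $[K]$ in cases (a), (b) and (c) respectively. Note that $\ell_a\ne\ell_b$, since $C_a\ne C_b$.

\paragraph{Step 1: Two environments}
For each $i\in[E]$, some point of $C_a\cap C_b$ has a positive $i$th coordinate.
Otherwise the linear span of $C_a\cap C_b$, which is a hyperplane, would be orthogonal to both $\ell_a-\ell_b$ and the basis vector $e_i$.
Then $\ell_a-\ell_b$ would be a nonzero multiple of $e_i$, and one of the two cells would lie in $\{u:u_i=0\}$, contrary to Pareto optimality.
Also, for each $c\notin\cN_{ab}$ there is by definition a point of $C_a\cap C_b$ at which $c$ is not optimal.
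Let $u\in C_a\cap C_b$ be the average of these finitely many points. All its coordinates are positive, and for some $\varepsilon>0$,
\[
d_c:=\ip{\ell_c-\ell_a,u}=\ip{\ell_c-\ell_b,u}\ge\varepsilon\,\one{c\notin\cN_{ab}}\qquad\text{for all } c\in[K]\,.
\]

Let $\ones$ be the all-ones vector. Then $\ell_a-\ell_b\notin\cO(S)+\R\ones$.
In case (a) this is because $\ell_a-\ell_b$ is nonzero and orthogonal to $u$.
In the other cases it is the hypothesis, since $\ones=\sum_f s_{af}\in\cO(S)$.
So there is a vector $w$, orthogonal to $\cO(S)$ and to $\ones$, with $\ip{\ell_a-\ell_b,w}=1$.
For $0<\Delta\le\Delta_0:=\min_iu_i/(2\|w\|_\infty)$, the vectors $u^\pm=u\pm\Delta w$ lie in $\cP$ and satisfy $u^\pm\ge u/2$.

\paragraph{Step 2: Bounding the information}
Fix a policy and let $R$ be its worst-case expected regret. Let $\bbP_\pm$ be the law of the actions and feedback when the outcomes are drawn independently from $u^\pm$,
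write $\E_\pm$ for the expectations, and put $N=\E_+[\sum_t\one{A_t\notin S}]$.
Action $c$ yields symbol $f$ with probability $\ip{s_{cf},u^\pm}$, so its two feedback distributions agree when $c\in S$.
For any $c$, data processing and $\log x\le x-1$ bound their relative entropy by
\[
\KL(u^+,u^-)\le\sum_{i=1}^E\frac{(u_i^+-u_i^-)^2}{u_i^-}\le8\sigma^2\Delta^2\,,\qquad\text{where}\quad\sigma^2=\sum_{i=1}^E\frac{w_i^2}{u_i}\,.
\]
By the chain rule, $\KL(\bbP_+,\bbP_-)$ is the sum over actions of these relative entropies, each weighted by the expected number of plays under $\bbP_+$.
It is therefore at most $8\sigma^2\Delta^2N$. Pinsker's inequality $\TV\le\sqrt{\KL/2}$ then bounds the total variation distance by $2\sigma\Delta\sqrt N$.
The variable $H=\sum_t\ip{\ell_{A_t},w}$ takes values in an interval of length $n\|w\|_1$, so with $C=2\sigma\|w\|_1$,
\[
|\E_+[H]-\E_-[H]|\le Cn\Delta\sqrt N\,.
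\]

\paragraph{Step 3: Adding the regrets}
The worst case is at least the average over random outcomes, and $i_t$ is independent of $A_t$. Comparing with $b$ under $u^+$ and with $a$ under $u^-$ gives
\begin{align*}
R&\ge\E_+\Big[\sum_{t=1}^n\ip{\ell_{A_t}-\ell_b,u^+}\Big]=\E_+\Big[\sum_{t=1}^nd_{A_t}\Big]+\Delta\big(\E_+[H]-n\ip{\ell_b,w}\big)\,,\\
R&\ge\E_-\Big[\sum_{t=1}^n\ip{\ell_{A_t}-\ell_a,u^-}\Big]\ge-\Delta\big(\E_-[H]-n\ip{\ell_a,w}\big)\,.
\end{align*}
Adding these and using Step 2,
\[
2R\ge\E_+\Big[\sum_{t=1}^nd_{A_t}\Big]+n\Delta-Cn\Delta^2\sqrt N\,.
\]
In each case we choose $\Delta$ so that the right-hand side is at least $n\Delta/2$.
\begin{enumerate}
\item[(a)] The first term is nonnegative and $N\le n$. Take $\Delta=1/(2C\sqrt n)$.
\item[(b)] The first term is at least $\varepsilon N$, and $\varepsilon N-Cn\Delta^2\sqrt N\ge-C^2n^2\Delta^4/(4\varepsilon)$ by completing the square. Take $\Delta=(2\varepsilon/(C^2n))^{1/3}$.
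\item[(c)] Here $N=0$. Take $\Delta=\Delta_0$.
\end{enumerate}
These choices do not depend on the policy and satisfy $\Delta\le\Delta_0$ for all large $n$. For such $n$ we conclude that $R_n^*(G)\ge n\Delta/4$.
\end{proof}

\end{document}
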